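# A Short Proof of the Separation Criterion for Approximating Discrete-Time Maps with Approximately-Finite Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a causal time-invariant discrete-time map with approximately-finite memory, real outputs, and inputs valued in a compact subset of $\mathbb R^d$ containing the origin. A known theorem determines when such a map can be uniformly approximated by a finite bank of filters followed by a memoryless network. The filters, which may be nonlinear, come from a family of continuous causal time-invariant maps that is closed under memory limiting. The networks need only approximate polynomials without constant term on compact sets. The criterion is that the map be continuous on each finite time interval, and that the filters distinguish every two inputs that the map distinguishes. This note proves the theorem in full using one finite subcover, a nearest-point rule, and the variance of an average of coin tosses. No theorem of Weierstrass or Stone-Weierstrass type is assumed.

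## 1. INTRODUCTION

Many models of nonlinear systems have the form

$$s\ \longmapsto\ N[(h_1s)(n),\dots,(h_ks)(n)],$$

in which the filters $h_j$ carry all of the memory and $N$ is a static nonlinearity. The idea goes back to Wiener [1]. Uniform approximation by such models was established for fading-memory systems in [2] and for approximately-finite-memory systems in [3]. A condition on the filters that characterizes universality is given in [4], and rates for convolutional networks are given in [5].

The subject here is the main theorem of [6], restated as Theorem 1 below. It concerns a single causal time-invariant map with approximately-finite memory, and it allows families of filters too small to distinguish all inputs. In [6] the theorem rests on a lemma about functions on a compact space, which is a form of Stone's description of the closure of a function algebra [7].¹ Quoting Stone's result gives a brief derivation, but leaves the real work in the quotation. The proper comparison is therefore with the short proofs of the Stone-Weierstrass theorem [7, 8, 9, 10], and it is made in Section 2.3.

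In this note the approximating polynomial is written down directly. One perturbs the filter outputs by coin tossing, finds an input whose filter outputs are nearest to the perturbed ones, and evaluates the system at that input. The expected value of the result is a polynomial in the filter outputs, and a variance bound controls its error.

The ingredients are classical. The coin tossing is Bernstein's [11]. The quadratic inequality (1) below is the standard device of Korovkin theory; see [12], whose Section 9 also derives the Stone-Weierstrass theorem from a Korovkin-type theorem. The nearest-point estimate is the familiar one from minimum-distance decoding, and the reduction to a single time window is standard (see, for example, the proof of the main theorem of [5]). The contribution is the use of the nearest-point rule to pass directly from the quadratic inequality to Bernstein's average. I have not seen this arrangement elsewhere. The theorems themselves are those of [6].

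> ¹ The version of [6] available to me omits its proofs, and I have not seen the full-length version that it mentions. No result of [6] is used here.

## 2. APPROXIMATION OF INPUT-OUTPUT MAPS

### 2.1. Preliminaries

The setting and notation are those of [6]. Write $Z_+=\{0,1,\dots\}$, and let $|\cdot|$ denote the Euclidean norm.

A *linear-ring map* on $\mathbb R^k$ is a function built from the coordinates by finitely many additions, multiplications, and multiplications by real scalars. Equivalently, it is a polynomial with zero constant term. For each $k\ge1$, fix a set $D_k$ of continuous functions $\mathbb R^k\to\mathbb R$ whose members approximate every linear-ring map arbitrarily well, uniformly on any given compact set.

Fix a compact set $C\subset\mathbb R^d$ with $0\in C$. The input set $S$ consists of all sequences $s:Z_+\to C$. By convention, $s(t)=0$ for $t<0$. For $\alpha,\beta,n\in Z_+$, the delay and window operators on $S$ are

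$$(T_\beta s)(t)=s(t-\beta),\qquad (W_{n,\alpha}s)(t)=\begin{cases}s(t),& n-\alpha\le t\le n,\\ 0,&\text{otherwise.}\end{cases}$$

Let $K$ map $S$ into the real sequences on $Z_+$.

- $K$ is *causal* if $(Ks)(n)$ depends only on $s(0),\dots,s(n)$.
- $K$ is *time-invariant* if $(KT_\beta s)(n)$ always equals $0$ for $n<\beta$ and $(Ks)(n-\beta)$ for $n\ge\beta$. Such a map sends the zero input to the zero output, as one sees by taking $s=0$ and $\beta>n$.
- $K$ has *approximately-finite memory* if for each $\epsilon>0$ some $\alpha\in Z_+$ gives $|(Ks)(n)-(KW_{n,\alpha}s)(n)|<\epsilon$ for all $s$ and $n$.

Let $G$ be a map with all three properties, and let $H$ be a nonempty² family of causal time-invariant maps. The restrictions of inputs to $\{0,\dots,n\}$ form the compact space $S_n=C^{n+1}$. If $u\in S_n$ is the restriction of $s$, causality allows the definitions

$$F_nu=(Gs)(n),\qquad q(h,n,u)=(hs)(n)\quad(h\in H).$$

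Two assumptions are made about $H$. Each $q(h,n,\cdot)$ is continuous. Also, $H$ is *closed under memory limiting*: for $h\in H$ and $\alpha\in Z_+$, the map $h^\alpha$ given by $(h^\alpha s)(n)=(hW_{n,\alpha}s)(n)$ lies in $H$.

The separation condition is the following.

**A.1.** Whenever $n\in Z_+$ and $u_1,u_2\in S_n$ satisfy $F_nu_1\ne F_nu_2$, some $h\in H$ satisfies $q(h,n,u_1)\ne q(h,n,u_2)$.

> ² Nonemptiness is tacit in [6]. For empty $H$ and $G=0$, statement (ii) below holds, while (i) cannot.

### 2.2. The Criterion and Its Proof

**Theorem 1** ([6])**:** Under the assumptions of Section 2.1, (i) and (ii) are equivalent.

(i) For every $\epsilon>0$ one can find $\alpha\in Z_+$, $k\ge1$, $h_1,\dots,h_k\in H$ and $N\in D_k$ with

$$\big|(Gs)(n)-N\big[(h_1W_{n,\alpha}s)(n),\dots,(h_kW_{n,\alpha}s)(n)\big]\big|<\epsilon,\qquad s\in S,\ n\in Z_+.$$

(ii) Every $F_n$ is continuous, and A.1 holds.

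The approximation is carried out in the following lemma. It takes the place of the lemma of [6] and is proved from first principles.

**Lemma 1:** Let $f$ be a continuous real function on a nonempty compact space $A$. Let $B$ be a nonempty family of continuous real functions on $A$ such that $f(x)\ne f(y)$ implies $b(x)\ne b(y)$ for some $b\in B$. Then for each $\delta>0$ there are a map $\Phi=(b_1,\dots,b_k)$ with components in $B$ and a polynomial $P$ such that $|f(x)-P(\Phi x)|<\delta$ for all $x\in A$.

**Proof:** The open sets

$$\{(x,y):\ |f(x)-f(y)|<\delta/2+L\,(b(x)-b(y))^2\},\qquad b\in B,\ L>0,$$

cover $A\times A$. Indeed, a pair with $f(x)=f(y)$ lies in all of them, and any other pair lies in one for which $b(x)\neq b(y)$ and $L$ is large. Take a finite subcover, list its functions as $\Phi=(b_1,\dots,b_k)$, and let $L$ be the largest of its constants. Then

$$|f(x)-f(y)|\le\delta/2+L\,|\Phi x-\Phi y|^2,\qquad x,y\in A.\tag{1}$$

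For $z\in\mathbb R^k$, choose $y_z\in A$ to minimize $|\Phi y-z|$. For every $x\in A$,

$$|\Phi x-\Phi y_z|\le|\Phi x-z|+|z-\Phi y_z|\le2|z-\Phi x|,$$

so (1) gives

$$|f(x)-f(y_z)|\le\delta/2+4L\,|z-\Phi x|^2.\tag{2}$$

Choose $R>0$ with $\Phi(A)\subset[-R,R]^k$, and an integer $m>8LkR^2/\delta$. Given $v\in[-R,R]^k$, toss $km$ independent coins, $m$ for each index $j$. A coin with index $j$ shows $\pm R$ with probabilities $(1\pm v_j/R)/2$, so it has mean $v_j$ and variance at most $R^2$. Let $Z_j$ be the average of the coins with index $j$, and let $Z=(Z_1,\dots,Z_k)$. Then $\mathbb E_v|Z-v|^2\le kR^2/m$. Put

$$P(v)=\mathbb E_v\,f(y_Z).$$

This is a polynomial in $v$, because each of the $2^{km}$ outcomes contributes a fixed number $f(y_Z)$ times a product of factors $(1\pm v_j/R)/2$. Setting $z=Z$ in (2) and taking expectations with $v=\Phi x$ gives

$$|f(x)-P(\Phi x)|\le\delta/2+4LkR^2/m<\delta.\qquad\blacksquare$$

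**Proof of Theorem 1:** *(ii) implies (i).* Put $\delta=\epsilon/4$, and choose $\alpha$ so that

$$|(Gs)(n)-(GW_{n,\alpha}s)(n)|<\delta,\qquad s\in S,\ n\in Z_+.\tag{3}$$

By (ii), Lemma 1 applies to $A=S_\alpha$, $f=F_\alpha$ and $B=\{q(h,\alpha,\cdot):h\in H\}$. It yields $\Phi=(q(h_1,\alpha,\cdot),\dots,q(h_k,\alpha,\cdot))$ and $P$. Since $F_\alpha0=0$ and $\Phi0=0$, we have $|P(0)|<\delta$. Choose $N\in D_k$ within $\delta$ of the linear-ring map $P-P(0)$ on the compact set $\Phi(S_\alpha)$. Then

$$|F_\alpha u-N(\Phi u)|<3\delta,\qquad u\in S_\alpha.\tag{4}$$

Given $s$ and $n$, define $w\in S$ by $w(j)=s(n-\alpha+j)$ for $0\le j\le\alpha$ and $w(j)=0$ for $j>\alpha$. Then $T_\alpha W_{n,\alpha}s=T_nw$, since both sides equal $s(t-\alpha)$ at times $n\le t\le n+\alpha$ and vanish at all other times. Applying any time-invariant $K$ and evaluating at time $n+\alpha$ gives

$$(KW_{n,\alpha}s)(n)=(Kw)(\alpha).$$

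Take $K=G,h_1,\dots,h_k$, and let $u\in S_\alpha$ be the restriction of $w$. Then $(GW_{n,\alpha}s)(n)=F_\alpha u$, and the argument of $N$ in (i) is $\Phi u$. By (3) and (4), the error in (i) is less than $4\delta=\epsilon$.

*(i) implies (ii).* Fix $n$. By (i), $F_n$ is a uniform limit on $S_n$ of functions

$$u\mapsto N[q(h_1^\alpha,n,u),\dots,q(h_k^\alpha,n,u)],$$

in which every $h_j^\alpha$ belongs to $H$. Each such function is continuous, and takes equal values at any two points that no $q(h,n,\cdot)$ with $h\in H$ separates. Both properties pass to the uniform limit, and for $F_n$ they are statement (ii). $\blacksquare$

The universality criterion of [6] follows at once.

**Theorem 2** ([6])**:** Let $S$, $H$ and the $D_k$ be as in Section 2.1. Statement (i) holds for all causal time-invariant $G$ with approximately-finite memory and continuous $F_n$ if and only if, for each $n$, the functions $q(h,n,\cdot)$, $h\in H$, separate the points of $S_n$.

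**Proof:** If points are separated, then A.1 holds for every $G$, and Theorem 1 gives (i). Conversely, suppose that $u_1,u_2\in S_n$ differ in component $i$ at time $j$. Let $Gs$ be component $i$ of $T_{n-j}s$. This $G$ is in the stated class, and $F_nu_1\ne F_nu_2$. By Theorem 1 it satisfies A.1, which supplies an $h$ separating $u_1$ from $u_2$. $\blacksquare$

### 2.3. Comments

**Comparison with other proofs.** The known short proofs of the Stone-Weierstrass theorem can each be adapted to give Lemma 1. They require the following.

| Proof | Main steps |
|---|---|
| Stone [7] | Polynomial approximation of the absolute value, closure under maxima and minima, two-point interpolation, and two successive covering arguments |
| de Branges [8] | The Hahn-Banach, Riesz representation and Krein-Milman theorems, and an analysis of extreme annihilating measures |
| Brosowski and Deutsch [9] | Two covering arguments that build approximate indicator functions by Bernoulli's inequality, followed by a sum over level sets |
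| Ransford [10] | A minimal closed set obtained by Zorn's lemma, polynomial approximate step functions, and the gluing of two approximants to reach a contradiction |

If the theorem is quoted in its usual form, for algebras that separate points, one must also pass to a quotient of $A$, because A.1 does not provide separation of points.

Of these proofs, Ransford's is the closest in length to that of Lemma 1, but it is indirect and gives no formula for the approximant. The proof above needs no preliminary approximation of an absolute value or a step function, and no maximal principle or duality. It is Bernstein's proof for an interval, with the covering argument for (1) in place of uniform continuity and one added use of the triangle inequality.

**The role of the nearest point.** In Lemma 1, $f$ need not be a function of any finite list $\Phi$. An example is $f(x)=x$ on $[0,1]$ with $B=\{\max(x-1/j,0):j\ge1\}$, where every finite list vanishes near $0$. One way to reduce such a problem to $\mathbb R^k$ is to build a continuous substitute for $f$ by a partition of unity, and then apply a density theorem to it; see [13] for a recent instance with linear measurements. Here the substitute is $z\mapsto f(y_z)$. It may be discontinuous, but Bernstein's average needs only (2), and uses the substitute at only finitely many points.

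**The approximant.** Grouping the outcomes by the number $i_j$ of positive coins with index $j$ gives

$$P(v)=\sum_{i\in\{0,\dots,m\}^k}f(y_{z(i)})\prod_{j=1}^k\binom m{i_j}\Big(\frac{R+v_j}{2R}\Big)^{i_j}\Big(\frac{R-v_j}{2R}\Big)^{m-i_j},$$

where $z(i)_j=R(2i_j/m-1)$. In Theorem 1 the numbers $f(y_{z(i)})$ are outputs of $G$, at time $\alpha$, for finitely many test inputs.

The filters and the constant $L$ come from compactness, so no general rate is claimed. Suppose, however, that $|f(x)-f(y)|\le\lambda|\Phi x-\Phi y|$ for all $x,y\in A$. Then the nearest-point estimate and the Cauchy-Schwarz inequality give, with $v=\Phi x$,

$$|f(x)-P(v)|\le2\lambda\,\mathbb E_v|Z-v|\le2\lambda R\sqrt{k/m}.$$

**Volterra series.** Let $d=1$. A doubly-finite Volterra approximant is a map

$$(Vs)(n)=p\big(s(n),s(n-1),\dots,s(n-\eta)\big),$$

where $\eta\in Z_+$ and $p$ is a polynomial with $p(0)=0$. It is stated in [6] that a causal time-invariant map on $S$ is a uniform limit of such maps exactly when it has approximately-finite memory and its functionals $F_n$ are continuous.

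For sufficiency, let $H$ consist of the delays $T_\beta$ and the zero map, and let $D_k$ be the set of linear-ring maps. This $H$ meets the assumptions of Section 2.1 and separates the points of every $S_n$. Theorem 2 applies, and the approximants in (i) have the form $V$.

For necessity, suppose that $K$ is uniformly within $\epsilon$ of some $V$. Since $(Vs)(n)=(VW_{n,\eta}s)(n)$, we get

$$|(Ks)(n)-(KW_{n,\eta}s)(n)|\le2\epsilon,\qquad s\in S,\ n\in Z_+.$$

As $\epsilon$ is arbitrary, $K$ has approximately-finite memory. Its functionals $F_n$ are uniform limits of polynomials and hence continuous.

## REFERENCES

[1] N. Wiener, *Nonlinear Problems in Random Theory*, MIT Press, 1958.

[2] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits and Systems*, vol. 32, pp. 1150-1161, 1985.

[3] I. W. Sandberg, "Structure theorems for nonlinear systems," *Multidimensional Systems and Signal Processing*, vol. 2, pp. 267-286, 1991.

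[4] B. W. Stiles, I. W. Sandberg and J. Ghosh, "Complete memory structures for approximating nonlinear discrete-time mappings," *IEEE Trans. Neural Networks*, vol. 8, pp. 1397-1409, 1997.

[5] J. Hanson and M. Raginsky, "Universal approximation of input-output maps by temporal convolutional nets," *Advances in Neural Information Processing Systems*, 2019; arXiv:1906.09211.

[6] The source paper, on separation conditions as criteria for the uniform approximation of input-output maps, abridged version, Section 2. (The copy consulted shows no title or author.)

[7] M. H. Stone, "The generalized Weierstrass approximation theorem," *Mathematics Magazine*, vol. 21, pp. 167-184 and 237-254, 1948.

[8] L. de Branges, "The Stone-Weierstrass theorem," *Proc. Amer. Math. Soc.*, vol. 10, pp. 822-824, 1959.

[9] B. Brosowski and F. Deutsch, "An elementary proof of the Stone-Weierstrass theorem," *Proc. Amer. Math. Soc.*, vol. 81, pp. 89-92, 1981.

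[10] T. J. Ransford, "A short elementary proof of the Bishop-Stone-Weierstrass theorem," *Math. Proc. Cambridge Philos. Soc.*, vol. 96, pp. 309-311, 1984.

[11] S. N. Bernstein, "Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités," *Comm. Soc. Math. Kharkov*, vol. 13, pp. 1-2, 1912.

[12] F. Altomare, "Korovkin-type theorems and approximation by positive linear operators," *Surveys in Approximation Theory*, pp. 92-164, 2010; arXiv:1009.2601.

[13] A. Krylov and M. Penkin, "Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities," arXiv:2602.03290, 2026.
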